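\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\conv}{conv}
\begin{document}

\title{Invariance pressure for linear discrete-time systems with thin control ranges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Colonius, Cossich, and Santana computed the invariance pressure of the control set of a controllable, invertible, hyperbolic linear system whose control range is a compact convex neighborhood of the origin. We prove their formula for arbitrary matrices and compact control ranges, provided that a control set with nonvoid interior exists and every unstable mode receives uncountably many input values. In place of uncountability it suffices that the covering numbers of these values are not polylogarithmically bounded. If the latter holds for all modes of an invertible hyperbolic matrix, we also prove that the control set exists. For scalar inputs we characterize the control ranges all of whose bi-Lipschitz images obey the formula.

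\medskip
\textbf{MSC 2020.} 93B05, 37B40, 94A17, 28A80

\section{Introduction}

Invariance pressure is the exponential growth rate of a weighted number of open-loop controls which keep a system in a given set. We study it for
\begin{equation}
x_{k+1}=Ax_k+Bu_k,\qquad u_k\in U, \label{lin}
\end{equation}
where $A\in\mathbb{R}^{d\times d}$, $B\in\mathbb{R}^{d\times m}$, and the control range $U\subset\mathbb{R}^m$ is nonvoid and compact. The weights come from a continuous potential $f:U\to\mathbb{R}$. The potential $f=0$ gives invariance entropy, whose role as a minimal data rate is described in Nair, Evans, Mareels, and Moran \cite{NEMM} and Kawan \cite{Kawan}.

Invariance pressure is due to Colonius, Cossich, and Santana \cite{CCS1}. Their paper \cite{CCS} is our starting point. It assumes that $(A,B)$ is controllable, $A$ is invertible and hyperbolic, and $U$ is a convex neighborhood of $0$. Then there is exactly one control set $D$ with nonvoid interior, it is bounded, and the main theorem of \cite{CCS} gives
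\begin{equation}
P_{inv}(f,K,D)=\log|\det A^+|+\min_{u\in U}f(u) \label{formula}
\end{equation}
for compact $K\subset D$ with nonvoid interior. Here $A^+$ is the unstable part of $A$. For potentials depending also on the state, \cite{CCS} contains an upper bound. The continuous-time version of (\ref{formula}) and bounds for nonlinear systems are in \cite{CCS2}. These upper bounds follow a construction of Kawan in which a periodic control is perturbed within the interior of $U$.

Control ranges without interior lead to arithmetic questions. Chitour and Piccoli \cite{CP} relate density of reachable sets for finite $U$ to Pisot numbers. Interior points of the associated self-affine sets are found by Hare and Sidorov \cite{HS} for weak contractions, by Feng and Feng \cite{FF} for typical translations, and by Feng and Wu \cite{FW} after adding many copies of the set. Baker \cite{Baker} prescribes digit frequencies in expansions with a small non-integer base, which for scalar systems amounts to prescribing a mean cost.

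The present paper shows that (\ref{formula}) requires very little of the control range. Let $A$ and $B$ be arbitrary and suppose that a control set $D$ with nonvoid interior exists. Theorem \ref{main} proves (\ref{formula}) for all compact $K\subset D$ of positive measure under a branching condition on the inputs, which we call ramification. The condition holds if for every left eigenvector $\ell$ of $A$ with eigenvalue outside the closed unit disk the set $\ell BU$ is uncountable or \emph{rich}. Rich means that the maximal number of $\delta$-separated points is not bounded by any power of $\log(1/\delta)$. Thus arbitrarily thin Cantor sets are allowed, and no matrices have to be excluded. If in addition $A$ is hyperbolic, we obtain an exact formula for state-dependent potentials.

Two further results complement this. If $A$ is invertible and hyperbolic and $\ell BU$ is rich for all left eigenvectors, then $D$ exists (Theorem \ref{existence}). Together with Theorem \ref{main} this contains the main theorem of \cite{CCS} and extends it, for example, to $U=\{0,1,\frac12,\frac13,\dots\}$. Moreover, ramification is the exact condition in the following sense. A compact set $U\subset\mathbb{R}$ with at least two points is ramified if and only if (\ref{formula}) holds for the control sets with nonvoid interior of all single-input systems whose control range is a bi-Lipschitz image of $U$ (Theorem \ref{sharp}).

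The idea is to use one input many times. A tiny change of an input becomes visible in the unstable directions only after a long delay. If $U$ branches at many scales, then a single input provides many corrections at later times. Hence a sparse set of times can carry all corrections, and the remaining inputs can minimize the potential. The difficulty is that the delays depend on the branches chosen before. We deal with it by choosing the branches at random with a small bias.

Section \ref{sec2} describes the control set for general compact $U$. Section \ref{sec3} introduces ramified and rich sets, and Section \ref{sec4} proves the existence theorem. Section \ref{sec5} constructs controls of nearly minimal mean cost. The pressure formulas are derived in Section \ref{sec6}, and Section \ref{sec7} shows that the assumptions on $U$ are sharp in the sense described above.

\section{Control sets for compact control ranges}\label{sec2}

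Here we reduce questions about the control set to the unstable subspace. No accessibility is available, since reachable sets may have void interior.

A \emph{word} is a sequence $\alpha=\alpha_0\dots\alpha_{n-1}\in U^n$ of length $|\alpha|=n\ge1$. It steers $x$ to
\[
\varphi_\alpha(x)=A^nx+\sum_{i=0}^{n-1}A^{n-1-i}B\alpha_i .
\]
The set of all these points is $\mathbf{R}(x)$. Its closure is mapped into itself by every $\varphi_\alpha$. As in \cite{CCS}, a \emph{control set} is a nonvoid set $D$ which is maximal with the two properties that $D\subset\overline{\mathbf{R}(x)}$ for all $x\in D$ and that every $x\in D$ starts an infinite trajectory in $D$.

Write $\mathbb{R}^d=E^{sc}\oplus E^u$ for the spectral subspaces belonging to $|\lambda|\le1$ and $|\lambda|>1$. Let $\pi$ be the projection onto $E^u$ along $E^{sc}$ and $A^+=A|_{E^u}$. The matrix $A$ is hyperbolic if no eigenvalue has modulus $1$; then we write $E^s$ for $E^{sc}$.

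An \emph{expanding system} $(E,A,G)$ is a system $y_{k+1}=Ay_k+Gu_k$, $u_k\in U$, on a finite-dimensional real space $E$, where $G$ is linear and all eigenvalues of $A$ have modulus greater than $1$. We use a norm with $|Ay|\ge\kappa|y|$ for some $\kappa>1$, and $B_\rho(y)$ denotes an open ball. The quotient by an $A$-invariant subspace, with the quotient norm, is again an expanding system. The \emph{unstable part} of (\ref{lin}) is $(E^u,A^+,\pi B)$. For an expanding system put
\[
\Omega=\{y\in E\mid \overline{\mathbf{R}(y)}=E\},\qquad
\Lambda=\Big\{-\sum_{i\ge0}A^{-1-i}Gu_i\ \Big|\ u_i\in U\Big\}.
\]

\begin{lemma}\label{omega}
For an expanding system the following holds.

(i) If $\varphi_\alpha(y)\in\Omega$, then $y\in\Omega$.

(ii) If $\inter\Omega\ne\varnothing$, then $\Omega$ is open, each of its points starts an infinite trajectory in $\Omega$, and $\overline\Omega$ is the compact set $\Lambda$.

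(iii) If $Y\subset E$ has nonvoid interior and $Y\subset\overline{\mathbf{R}(y)}$ for all $y\in Y$, then $Y\subset\Omega$.
\end{lemma}

\begin{proof}
Assertion (i) is immediate. In (ii), a word steering $y\in\Omega$ into $\inter\Omega$ does the same for all nearby points. By (i) this gives openness and, on repetition, a trajectory in $\Omega$. Far from the origin every step increases the norm, so $\Omega$ is bounded. Every trajectory satisfies
\[
y_0=A^{-n}y_n-\sum_{i<n}A^{-1-i}Gu_i .
\]
Letting $n\to\infty$ yields $\Omega\subset\Lambda$. Prescribing the $u_i$ and a fixed end point $y_n\in\Omega$ yields $\Lambda\subset\overline\Omega$.

For (iii) take a ball in $Y$ with center $y_0$. Arbitrarily long words $\alpha$ steer $y_0$ into this ball. For a long one, the fixed point $y_0-(A^{|\alpha|}-I)^{-1}(\varphi_\alpha(y_0)-y_0)$ of $\varphi_\alpha$ lies in the ball. Hence $\overline{\mathbf{R}(y)}\supset\bigcup_k\varphi_\alpha^k(Y)=E$ for $y\in Y$.
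\end{proof}

In statements about (\ref{lin}), the sets $\Omega$ and $\Lambda$ are those of the unstable part.

\begin{proposition}\label{structure}
Let $D$ be a control set of (\ref{lin}) with nonvoid interior. Then $\inter\Omega\neq\varnothing$, every point of $\pi^{-1}\Omega$ can be steered into $D$, and
\begin{equation}
D=\overline{\mathbf{R}(x_0)}\cap\pi^{-1}\Omega\quad\text{for all }x_0\in D. \label{D}
\end{equation}
There is no other control set with nonvoid interior. If $x\in D$ and $\pi\varphi_\alpha(x)\in\Omega$, then the trajectory of $x$ under $\alpha$ lies in $D$.
\end{proposition}

\begin{proof}
Lemma \ref{omega}(iii) gives $\pi D\subset\Omega$. Since $\pi D$ has nonvoid interior, every point of $\pi^{-1}\Omega$ can be steered into $D+E^{sc}$.

To continue into $D$, take $B_{2\rho}(x_*)\subset D$ and a maximal chain of invariant subspaces $0=F_0\subset\dots\subset F_r=E^{sc}$. On $F_i/F_{i-1}$ the map $A$ is a scalar or is conjugate to a scalar multiple of a rotation. Thus it has norm at most $1$ for a suitable norm on this quotient. Consider a state $z+y$ with $z\in D$ and $y\in F_i$. A word $\alpha$ which steers $z$ to $z'\in B_\rho(x_*)$ steers $z+y$ to
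\[
(z'+\xi)+(A^{|\alpha|}y-\xi),
\]
and $z'+\xi\in D$ for every $\xi\in F_i$ with $|\xi|\le\rho$. By the choice of $\xi$ we can lower the norm of the second summand in $F_i/F_{i-1}$ by a fixed amount or make it zero. Finitely many repetitions lead into $D+F_{i-1}$, and eventually into $D$.

Let $D'\supset D$ be the right-hand side of (\ref{D}). Every $x\in D'$ can be steered into $D$, so $x_0\in\overline{\mathbf{R}(x)}$ and $D'\subset\overline{\mathbf{R}(x)}$. By Lemma \ref{omega}(ii), $x$ starts a trajectory in $D'$. Maximality gives $D'=D$. A second control set with nonvoid interior contains a point of $\mathbf{R}(x_0)\cap\pi^{-1}\Omega\subset D$, and (\ref{D}) at this point shows that it equals $D$. The last assertion follows from (\ref{D}) and Lemma \ref{omega}(i).
\end{proof}

For hyperbolic matrices the control set is a product.

\begin{proposition}\label{product}
Let $A$ be hyperbolic and $\Lambda^s=\{\sum_{i\ge0}A^i(I-\pi)Bu_i\mid u_i\in U\}$. A control set $D$ with nonvoid interior exists if and only if $\Lambda^s$ and $\Omega$ have nonvoid interior in $E^s$ and $E^u$, respectively. In this case $D=\Lambda^s+\Omega$, and $\overline D=\Lambda^s+\Lambda$ is compact.
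\end{proposition}

\begin{proof}
We may assume $\inter\Omega\ne\varnothing$. Put $D'=\Lambda^s+\Omega$. We claim that $\overline{\mathbf{R}(x)}=\Lambda^s+E^u$ for $x\in D'$. The set on the right is closed and forward invariant. Given a point $y^s+y^u$ in it, a suitable long word $\alpha$ brings every stable component in $\Lambda^s$ close to $y^s$. We precede $\alpha$ by a word which brings $\pi x$ sufficiently close to the point of $E^u$ that $\alpha$ steers to $y^u$. This proves the claim.

Hence $D'$ has both properties of a control set. A larger set with these properties lies in $\Lambda^s+E^u$, and its points can be steered into the open set $\pi^{-1}\Omega$. So it equals $D'$, and $D'$ is a control set. If $D$ is a control set with nonvoid interior, steering a point of $D'$ into $D$ gives a point $x_0\in D\cap D'$. Now (\ref{D}) yields $D=D'$.
\end{proof}

\section{Ramified and rich sets}\label{sec3}

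In this section we formulate the conditions on the inputs and extract from them the finite configurations which are used later.

Let $V$ be a compact subset of $E$. A \emph{tree of depth $J$} in $V$ is a map $v:\{+,-\}^J\to V$. The strings $\sigma$ of length $|\sigma|<J$ are its \emph{nodes}, the empty string is the root, and the strings of length $J$ are its leaves. Let $V_\sigma$ be the set of values of $v$ at the leaves beginning with $\sigma$.

\begin{definition}
(i) $V$ is \emph{ramified} for an expanding linear map $A$ if for all $J\in\mathbb{N}$ and $\theta>0$ there are a tree of depth $J$ in $V$ and integers $n(\sigma)$ such that at every node
\begin{equation}
\dist(A^{n(\sigma)}V_{\sigma+},A^{n(\sigma)}V_{\sigma-})\ge1,\qquad
\diam A^{n(\sigma)}V_{\sigma\pm}\le\theta. \label{ram}
\end{equation}

(ii) $V$ is \emph{rich} if there is no $k$ such that the maximal cardinality of a $\delta$-separated subset of $V$ is $O(\log^k(1/\delta))$ for $\delta\to0$.

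(iii) An expanding system $(E,A,G)$ is ramified (rich) if the image of $GU$ in $E/W$ is ramified (rich) for every invariant subspace $W\ne E$.
\end{definition}

These notions do not depend on the norm, and (iii) passes to quotient systems. Sets of positive upper box dimension are rich. We call a compact set $U\subset\mathbb{R}$ ramified if for all $J$ and $\theta>0$ it contains a tree of depth $J$ with
\begin{equation}
\diam U_{\sigma\pm}<\theta\,\dist(U_{\sigma+},U_{\sigma-})\quad\text{at every node.} \label{ram1}
\end{equation}
This property is invariant under bi-Lipschitz maps. For any expanding $A$ and any $b\ne0$ it is equivalent to ramification of $bU$ for $A$, because the numbers $|A^nb|$, $n\in\mathbb{Z}$, increase from $0$ to $\infty$ with bounded ratios.

In a rich set one finds trees whose scales depend only on the level. Let $T$ be an expanding linear map. A \emph{cube of depth $J$} in $V$ for $T$ consists of integers $0<n_1<\dots<n_J$, called delays, and points $v(\sigma)\in V$ for $\sigma\in\{0,1\}^j$, $0\le j\le J$, with $v(\sigma0)=v(\sigma)$. Its \emph{edges of level $j$} are the vectors
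\[
T^{n_j}(v(\sigma1)-v(\sigma)),\qquad \sigma\in\{0,1\}^{j-1}.
\]
A level can be discarded by fixing its digit to be $0$. The next proof adapts the pigeonhole argument for Szemer\'edi's cube lemma \cite{Sz}; compare Pach, Solymosi, and Tardos \cite{PST} for a related result on abstract trees.

\begin{lemma}\label{cube}
If $V$ is rich, there is $w\ne0$ such that for all $J$ and $\eta>0$ the set $V$ contains a cube of depth $J$ for $T$ with all edges within distance $\eta$ of $w$. Every $T^iw$, $i\in\mathbb{Z}$, has the same property.
\end{lemma}

\begin{proof}
For $x\ne0$ let $n(x)$ be the least integer with $|T^{n(x)}x|\ge1$. Then $T^{n(x)}x$ lies in the shell $\{1\le|z|\le\|T\|\}$. Partition the shell into $q$ cells of diameter at most $\eta<1$. Color a pair $(x,y)$ of distinct points by $n(y-x)$ together with the cell containing $T^{n(y-x)}(y-x)$. For a $\delta$-separated set the number of colors is at most $h=O(\log(1/\delta))$. Hence for some $\delta$ there is a $\delta$-separated set $X_1\subset V$ with at least $(3h)^{qJ}$ points.

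Given $X_t$, remove pairs from it one after the other, each time a pair with the largest value of $n(y-x)$ among the remaining points. At least $\#X_t/(3h)$ of the removed pairs have the same color. Write these pairs as $(x,\psi_t(x))$ with $x\in X_{t+1}$, and let $k_t$ be their value of $n$. This can be done for $t=1,\dots,qJ$. All points of these pairs were present when the first of them was removed, so
\begin{equation}
n(y-y')\le k_t\quad\text{for distinct }y,y'\in X_{t+1}\cup\psi_t(X_{t+1}). \label{greedy}
\end{equation}
In particular $k_{t+1}\le k_t$. If $t<t'$ belong to the same cell, then even $k_{t'}<k_t$. Otherwise, for $x\in X_{t'+1}$ the points $y=\psi_t(x)\notin X_{t+1}$ and $y'=\psi_{t'}(x)\in X_{t+1}$ would satisfy $|T^{k_t}(y-y')|<1$, contradicting (\ref{greedy}).

Choose $t_1>\dots>t_J$ belonging to one cell and $v(\varnothing)\in X_{qJ+1}$. Put $n_j=k_{t_j}$ and $v(\sigma1)=\psi_{t_j}(v(\sigma))$ for $|\sigma|=j-1$. This is defined, since inductively $v(\sigma)\in X_{t_j+1}$. All edges lie in the chosen cell. The $n_j$ are bounded below in terms of $\diam V$, so starting with a larger $J$ and discarding the first levels makes them as large as we wish. For $J\to\infty$ and $\eta\to0$ the chosen cells accumulate at a point $w$ of the shell, which has the required property. Adding $i$ to all delays gives the last assertion.
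\end{proof}

This leads to simple sufficient conditions. A left eigenvector is a complex row vector $\ell\ne0$ with $\ell A=\lambda\ell$. It is called unstable if $|\lambda|>1$.

\begin{proposition}\label{criteria}
(i) Uncountable compact sets and rich compact sets are ramified for every expanding map.

(ii) If $\ell BU\subset\mathbb{C}$ is uncountable or rich for each unstable left eigenvector $\ell$, then the unstable part of (\ref{lin}) is ramified. If all these sets are rich, it is rich.

(iii) If $m=1$, the set $U$ is ramified, and (\ref{lin}) has a control set with nonvoid interior, then the unstable part is ramified.
\end{proposition}

\begin{proof}
(i) An uncountable compact set contains a nonvoid perfect set. Take two of its points and $n$ such that their images under $A^n$ have distance greater than $2$. Small relative neighborhoods of the two points satisfy (\ref{ram}), and the construction can be repeated in each of them.

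For a rich set use Lemma \ref{cube} with $T=A$, $|w|\ge4$ and $\eta=1$. Discard levels so that $n_{j+1}-n_j\ge p$. Let $|\sigma|=j-1$. After applying $A^{n_j}$, the points $v(\sigma0)$ and $v(\sigma1)$ have distance at least $3$, and each is within $(|w|+1)/(\kappa^p-1)$ of all its descendants. For large $p$ this gives (\ref{ram}).

(ii) Let $W\ne E^u$ be an invariant subspace of $E^u$. The row vectors vanishing on $W\oplus E^{sc}$ include an unstable left eigenvector $\ell$. Thus $\ell BU$ is a linear image of the image of $\pi BU$ in $E^u/W$. A set with an uncountable or rich linear image is itself uncountable or rich, respectively.

(iii) If $\pi B\in W$, then $\Lambda\subset W$. For $W\ne E^u$ this is impossible, since $\Lambda$ has interior points. So the image of $\pi BU$ in $E^u/W$ has the form $bU$ with $b\ne0$.
\end{proof}

For a ramified set we cannot arrange equal scales on each level. Instead we make the scales as different as possible.

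\begin{lemma}\label{tree}
Let $V$ be ramified for $A$. There is $w\ne0$ such that for all $J,L,q_0\in\mathbb{N}$ and $\eta>0$ one finds a tree of depth $J$ in $V$, an integer $q\in[q_0,q_0+L)$, and positive integers $\nu(\sigma)$ at the nodes with the following properties.

(a) The map $\nu$ is injective and increases along branches, and its positive differences $\nu(\sigma)-\nu(\sigma')$ are pairwise distinct.

(b) $\big|\frac12A^{(\nu(\sigma)-1)L+q}(x-y)-w\big|\le\eta$ for all $x\in V_{\sigma+}$ and $y\in V_{\sigma-}$.
\end{lemma}

\begin{proof}
A \emph{subtree} is given by an assignment $\iota$ of nodes to nodes and leaves to leaves such that $\iota(\sigma\pm)$ begins with $\iota(\sigma)\pm$. Passing to a subtree only shrinks the sets $V_{\sigma\pm}$. We use the well-known fact that a tree of depth $hk$ whose nodes carry $h$ colors has a monochromatic subtree of depth $k$. To see it, sum over the colors the maximal depth of a subtree in that color. This sum drops by at least one on passing from the root to the child where the depth for the root's color is not larger than at the other child. By induction it is at least $hk$.

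Let $k\ge2$. Take a very deep tree satisfying (\ref{ram}) with $\theta=1/k$, and take each $n(\sigma)$ minimal. These integers increase strictly along branches and are bounded below in terms of $\diam V$. The distance in (\ref{ram}) is attained by a difference $z_\sigma$ with $1\le|z_\sigma|\le\|A\|$. Partition this shell into cells of diameter at most $1/k$. Color $\sigma$ by the cell of $z_\sigma$ and by $n(\sigma)$ modulo $k!$. We obtain a subtree of depth $k$ and a point $2w_k$ of the shell such that the $n(\sigma)$ are congruent modulo $k!$ and
\[
|A^{n(\sigma)}(x-y)-2w_k|\le3/k\quad\text{for }x\in V_{\sigma+},\ y\in V_{\sigma-}.
\]
Let $w$ be an accumulation point of $(w_k)$.

Given $J,L,q_0,\eta$, there are arbitrarily large $k$ for which (b) holds after writing $n(\sigma)=(\nu(\sigma)-1)L+q$. Now select the nodes of a subtree of depth $J$ one at a time. Each time descend until $\nu$ is positive and differs from all numbers $a+b-c$ and $(a+b)/2$ formed from previously selected values. The number of steps needed is bounded independently of $k$. So for large $k$ the selection can be completed, and it gives (a).
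\end{proof}

\section{Existence of the control set}\label{sec4}

Next we show that rich inputs produce a control set with nonvoid interior. In the first two statements $d$ denotes the dimension of $E$.

\begin{lemma}\label{sums}
Let $(E,A,G)$ be a rich expanding system, $T=A^L$ with $L\in\mathbb{N}$, and $\rho,\varepsilon>0$. There are $y_0\in E$ and cubes $Q_0,\dots,Q_{d-1}$ in $GU$ for $T$ with the following property. Select arbitrarily one edge $z_{l,j}$ of $Q_l$ for each $l$ and each level $j$. Then every point of $B_\rho(y_0)$ has distance less than $\varepsilon$ from a sum of some of the vectors $A^lz_{l,j}$.
\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. Take $w$ from Lemma \ref{cube}. Let $W$ be the span of the vectors $A^iw$, $i\in\mathbb{Z}$, and $d'=\dim W$. Any $d'$ consecutive ones among these vectors form a basis of $W$.

Apply the induction hypothesis to $E/W$ with $\rho$ and $\varepsilon/2$. Lift the center to a point $y_1\in E$ and the cubes to cubes $Q_0,\dots,Q_{d-d'-1}$ in $GU$. For each selection of their edges and each $y\in B_\rho(y_1)$ there are a sum $z$ and $\xi\in W$ with $|y-z-\xi|<\varepsilon/2$. Since there are finitely many edges, all these $\xi$ lie in one bounded set.

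In the rest of the proof $l$ runs from $d-d'$ to $d-1$. Replace $w$ by some $T^{-i}w$ so that $\sum_l|A^lw|\le\varepsilon/4$. Let $M\in\mathbb{N}$ bound the absolute values of the coordinates of all $\xi$ in the basis $(A^lw)$. Then $\xi+M\sum_lA^lw$ is within $\varepsilon/4$ of $\sum_l\mu_lA^lw$ for integers $0\le\mu_l\le2M$. Let $Q_l$ be a cube of depth $2M$ with edges so close to $w$ that using $\mu_l$ of its levels, for each $l$, causes a further error less than $\varepsilon/4$. The assertion holds with $y_0=y_1+M\sum_lA^lw$.
\end{proof}

Below we construct open-loop controls by revising provisional values of earlier inputs. The revisions belong to the construction; only the final word is applied to the system.

\begin{proposition}\label{richomega}
Every rich expanding system satisfies $\inter\Omega\ne\varnothing$.
\end{proposition}

\begin{proof}
We may assume $d\ge1$. Let $L=2d$ and $T=A^L$. Divide time into blocks $[kL,(k+1)L)$, and call the time $(k+1)L-1-l$ slot $l$ of block $k$. \emph{Installing} a cube there means the following. The input $Gu$ at this time gets the provisional value $v(\varnothing)$. At the end of block $k+n_j$ its current value $v(\sigma)$ is replaced by $v(\sigma0)$ or $v(\sigma1)$. The choice $0$ changes nothing. The choice $1$ adds $A^lz$ to the state at the end of block $k+n_j$, where $z$ is an edge of level $j$ determined by earlier choices.

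Let $b$ bound the norm of the states reachable from $0$ in $L$ steps. Take $y_0$ and cubes $Q_l$ from Lemma \ref{sums} with radius $\rho=\|T\|+b$ and accuracy $1$. Let $H$ be their largest delay, and let $p$ solve $p=Tp+y_0$. Install $Q_l$ in slot $l$ of every block. In the blocks $0,\dots,H-1$ put a fixed input into the other slots and make all choices $0$. The initial states which these blocks steer into $B_1(p)$ form a nonvoid open set $X$.

At the end of every later block one edge of each level of each $Q_l$ is available. If the block starts in $B_1(p)$, it ends before revision at a point $Tp+\zeta$ with $|\zeta|<\rho$, whatever the other slots contain. Adding a sum which approximates $y_0-\zeta$ returns the state to $B_1(p)$.

Now let $\varepsilon>0$. Take $y_0'$ and cubes $Q_l'$ from Lemma \ref{sums} with radius $1$ and accuracy $\varepsilon\|A\|^{-d}$. Install $Q_l'$ in slot $d+l$ of all blocks from $H$ on, and make its choices $0$ before the end of block $N-1$, where $N$ is large. At that time the first family has brought the state to $p+\zeta$ with $|\zeta|<1$. Use the second family to add $A^d$ times a sum approximating $y_0'-A^{-d}\zeta$, and stop. The state is then in $B_\varepsilon(p')$, where $p'=p+A^dy_0'$.

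Thus for all large $N$ every point of $X$ can be steered into $B_\varepsilon(p')$ in exactly $NL$ steps. Let $x\in X$ and $y\in E$. For large $N$ the point $x-T^{-N}(y-p')$ lies in $X$, and the word chosen for it steers $x$ into $B_\varepsilon(y)$. Since $X$ does not depend on $\varepsilon$, we conclude that $X\subset\Omega$.
\end{proof}

\begin{theorem}\label{existence}
Let $A$ be invertible and hyperbolic, and let $\ell BU$ be rich for every left eigenvector $\ell$ of $A$. Then (\ref{lin}) has exactly one control set with nonvoid interior, and it is bounded.
\end{theorem}

\begin{proof}
Propositions \ref{criteria}(ii) and \ref{richomega} give $\inter\Omega\ne\varnothing$. The same eigenvector argument shows that the expanding system $(E^s,A^{-1},-A^{-1}(I-\pi)B)$ is rich. Its set $\Lambda$ is $\Lambda^s$, which therefore has nonvoid interior by Proposition \ref{richomega} and Lemma \ref{omega}(ii). Now apply Proposition \ref{product}.
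\end{proof}

\section{Steering at small mean cost}\label{sec5}

With the trees of Lemma \ref{tree}, corrections need not be available at all times. This section shows that they can be made available at most times, and that this is enough once $\inter\Omega\ne\varnothing$.

We first isolate the probabilistic part. Fix $d',R,M\in\mathbb{N}$. Let $\nu$ be a function from the nodes of a tree of depth $J$ to the positive integers with property (a) of Lemma \ref{tree}. Put $H=\max\nu$ and let $N\in\mathbb{N}$. Consider the following process with rounds $n=0,\dots,N+H-1$.
\begin{itemize}
\item In each round $k<N$ a label $r_k\in\{0,\dots,R-1\}$ is chosen, and \emph{tokens} $(k,l)$, $0\le l<d'$, are placed at the root. The \emph{class} of $(k,l)$ is $(r_k,l)$.
\item A token $(k,l)$ at a node $\sigma$ is \emph{due} in round $k+\nu(\sigma)$. It then receives a sign $s=\pm1$ and moves to $\sigma\pm$.
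\end{itemize}
A round is \emph{supplied} if, for some $r$, each of the classes $(r,0),\dots,(r,d'-1)$ has at least $J/(2R)$ due tokens. This is determined by the previous rounds. The following lemma combines a change of measure with a second moment estimate. It allows arbitrary dependence between the signs of one round.

\begin{lemma}\label{tokens}
Let $J\ge2M$. Suppose that labels and signs are random and that the conditional expectation $\bar s$ of the sign of any due token, given the previous rounds, satisfies $|\bar s|\le M/J$. Then the expected number of rounds which are not supplied is at most $2H+C_0N/\sqrt J$, where $C_0$ depends only on $d',R,M$.
\end{lemma}

\begin{proof}
All implied constants depend only on $d',R,M$. Give a move the weight $\gamma=(1+s\bar s)^{-1}$. Conditionally on the previous rounds,
\begin{equation}
\mathbb{E}[\gamma\mathbf{1}_{s=1}]=\mathbb{E}[\gamma\mathbf{1}_{s=-1}]=\tfrac12,\qquad
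\mathbb{E}[\gamma^2]=(1-\bar s^2)^{-1}. \label{weight}
\end{equation}
Hence the product $Z$ of the weights of the first $j\le J$ moves of a token satisfies
\begin{equation}
Z\le(1-M/J)^{-J}\le4^M,\qquad
\mathbb{E}(Z-1)^2\le(1-M^2/J^2)^{-J}-1=O(1/J). \label{Z}
\end{equation}

Fix a round $n$ with $H\le n<N$ and a class $(r,l)$. For a node $\sigma$ consider the token $(n-\nu(\sigma),l)$. Let $I_\sigma$ indicate that its label is $r$, let $\chi_\sigma$ indicate that it visits $\sigma$, and let $Z_\sigma$ be the product of the weights of its first $|\sigma|$ moves. The number of due tokens in the class is $X_n(r,l)=\sum_\sigma I_\sigma\chi_\sigma$. With $g_n(r)=\sum_\sigma I_\sigma2^{-|\sigma|}$ we have
\begin{equation}
X_n(r,l)-g_n(r)=\sum_\sigma Y_\sigma+\sum_\sigma I_\sigma\chi_\sigma(1-Z_\sigma),
\quad Y_\sigma:=I_\sigma(\chi_\sigma Z_\sigma-2^{-|\sigma|}). \label{split}
\end{equation}

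The label of a token is fixed before the round of its first move. By (\ref{weight}), the conditional expectations of $Y_\sigma$, given more and more rounds, form a martingale which starts at $0$. It can change only in the rounds $n-\nu(\sigma)+\nu(\sigma')$, where $\sigma'$ is a proper initial segment of $\sigma$. By property (a), these sets of rounds are disjoint for different $\sigma$. Thus the $Y_\sigma$ are orthogonal. Since $\mathbb{E}[\chi_\sigma Z_\sigma]=2^{-|\sigma|}$, we get
\[
\mathbb{E}\Big(\sum_\sigma Y_\sigma\Big)^2\le\sum_\sigma\mathbb{E}(\chi_\sigma Z_\sigma)^2\le4^M\sum_\sigma2^{-|\sigma|}=4^MJ.
\]

If the last sum in (\ref{split}) is taken over all $n$ and all classes, each of the $d'N$ tokens contributes at most one term for each of its $J$ levels. By (\ref{Z}) each contribution has expected absolute value $O(J^{-1/2})$. Altogether
\[
\mathbb{E}\sum_{H\le n<N}\ \sum_{r,l}|X_n(r,l)-g_n(r)|=O(N\sqrt J).
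\]
Now $\sum_rg_n(r)=J$, so $g_n(r)\ge J/R$ for some $r$. If round $n$ is not supplied, the inner sum is therefore at least $J/(2R)$. At most $2H$ rounds lie outside $[H,N)$, and the assertion follows.
\end{proof}

A \emph{cost} is a function $c$ on words with
\[
0\le c(\alpha)\le|\alpha|,\qquad c(\alpha\alpha')\le c(\alpha)+c(\alpha'),\qquad \inf_\alpha c(\alpha)/|\alpha|=0.
\]
The next proposition is the main step towards the pressure formula.

\begin{proposition}\label{cheap}
Let $(E,A,G)$ be a ramified expanding system with $\inter\Omega\ne\varnothing$, and let $c$ be a cost. Let $C\subset\Omega$ be compact, $O\subset C$ nonvoid and open, and $\varepsilon>0$. Then there is $N_*$ such that for every $x\in C$ some word $\alpha$ satisfies
\[
|\alpha|\le N_*,\qquad\varphi_\alpha(x)\in O,\qquad c(\alpha)\le\varepsilon|\alpha|.
\]
\end{proposition}

\begin{proof}
We use induction on $\dim E$. For $E=0$ the assertion is the last property of a cost. Otherwise we may assume $O=B_{2\rho}(x_*)$ and $\varepsilon<1$, and it suffices to obtain $c(\alpha)\le8\varepsilon|\alpha|$. Take $w$ from Lemma \ref{tree} for $V=GU$. Let $W$ be the span of the $A^iw$, $i\in\mathbb{Z}$, and $d'=\dim W\ge1$.

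\textbf{Step 1: Two ways to fill a round.} There is $R_0$ such that words $\alpha$ of length at most $R_0$ exist for each of the following tasks.
\begin{enumerate}
\item[(i)] Given $y\in C+W$, achieve $\varphi_\alpha(y)\in O+W$ and $c(\alpha)\le\varepsilon|\alpha|$.
\item[(ii)] Given $y\in C$, achieve $\varphi_\alpha(y)\in O$.
\item[(iii)] Given $y\in C$ and $g\in\conv V$, achieve $A^{d'}\varphi_\alpha(y)+\sum_{l<d'}A^lg\in B_\rho(x_*)$.
\end{enumerate}
For (i) this is the induction hypothesis in $E/W$; note that dense reachable sets have dense images. For (ii) and (iii) it follows from density of $\mathbf{R}(y)$ and compactness of $C\times\conv V$. Put
\[
R=2R_0+d',\qquad L=\lceil R/\varepsilon\rceil,\qquad\delta=\rho\|A\|^{-2L}.
\]

Suppose that the state is $y\in C$ at a time in $[nL,nL+R)$, and let $g\in\conv V$. The \emph{plain schedule} applies words (ii) until time $(n+1)L$ is reached or passed, then a word (iii), and then $d'$ times the input $g$ in place of $Gu$. It steers $y$ into $B_\rho(x_*)$.

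The \emph{cheap schedule} begins in the same way with words (i). Their concatenation steers $y$ into $O+W$. Hence it steers $y+\xi$ into $O$ for some $\xi\in W$, and $|\xi|\le\diam\Omega$ by Lemma \ref{omega}(i). We append a word (iii) for this point of $O$ and $d'$ inputs $g$. The result steers $y+\xi$ into $B_\rho(x_*)$.

Both schedules end at a time in $[(n+1)L,(n+1)L+R)$ and last less than $2L$ steps. They still end in $O$ if the starting point, $y$ or $y+\xi$, is changed by at most $\delta$.

\textbf{Step 2: Choice of the tree.} Take $q_0\ge2R$ with
\begin{equation}
Rd'\,|A^iw|\le\delta/2\quad\text{for all }i\le2R-q_0. \label{small}
\end{equation}
Take $M_0\in\mathbb{N}$ such that every $\xi\in W$ with $|\xi|\le\diam\Omega$ has coordinates of absolute value at most $M_0-1$ in each of the finitely many bases
\[
(A^{i+l}w)_{0\le l<d'},\qquad -R-q_0-L\le i\le0.
\]
Put $M=2RM_0$, and choose $J\ge2M$ with $C_0/\sqrt J\le\varepsilon$ in Lemma \ref{tokens}. Apply Lemma \ref{tree} with $\eta=\delta/(d'2^{J+1})$ to obtain a tree, $q$, and $\nu$. Let $H=\max\nu$ and $N=\lceil H/\varepsilon\rceil$.

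Let $\bar v_\sigma\in\conv V$ be the mean of the values at the leaves beginning with $\sigma$. By property (b) and convexity,
\begin{equation}
\bar v_{\sigma\pm}=\bar v_\sigma\pm z_\sigma,\qquad|A^{(\nu(\sigma)-1)L+q}z_\sigma-w|\le\eta. \label{move}
\end{equation}

\textbf{Step 3: A random word.} Fix $x\in C$. In round $n=0,\dots,N+H-1$ we fill a time interval $[t_n,t_{n+1})$ with one of the two schedules. Here $t_n=nL+r_{n-1}$ with $r_{-1}=0$; this defines the labels. In rounds $k<N$ we use $g=\bar v_\varnothing$ and identify the input at time $t_{k+1}-1-l$ with the token $(k,l)$. Its provisional value is $\bar v_\sigma$ while it stands at $\sigma$. In the remaining rounds we use a fixed $g\in V$.

Let $y_n$ be the state at time $t_n$, computed from $x$ with the inputs as they stand before round $n$. Then $y_0=x$. Assuming $y_n\in C$, we describe round $n$ and show that $y_{n+1}\in O$.

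If a due token $(k,l)$ at $\sigma$ receives the sign $s$, the state at time $t_n$ changes by $sA^{t_n-t_{k+1}+l}z_\sigma$. Since $n=k+\nu(\sigma)$, formula (\ref{move}) shows that this vector is within $\eta$ of
\[
sA^{r_{n-1}-r_k+l-q}w.
\]
Here we used that the last exponent is at most $2R-q_0\le0$. For fixed $n$ this exponent depends only on the class of the token.

If the round is supplied, choose a corresponding $r$ and the cheap schedule for $y_n$. Write its vector $\xi$ as $\sum_l\xi_lA^{r_{n-1}-r+l-q}w$. Prescribe for the class $(r,l)$ a sum of signs $\mu_l$ with $|\mu_l-\xi_l|\le1$ and with the parity of its number of due tokens. This is possible, since $|\mu_l|\le M_0\le J/(2R)$. Choose the signs uniformly at random among those with this sum. Each of them has conditional expectation of absolute value at most $2RM_0/J=M/J$.

In all other classes choose the signs uniformly among those whose sum has absolute value at most $1$. These signs have conditional expectation $0$. If the round is not supplied, do this in all classes, take the plain schedule for $y_n$, and put $\xi=0$.

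There are $Rd'$ classes and at most $d'2^J$ due tokens. By (\ref{small}), the moves change $y_n$ to a point within $\delta/2+d'2^J\eta=\delta$ of $y_n+\xi$. Step 1 now gives $y_{n+1}\in O$.

\textbf{Step 4: The cost.} After the last round every token stands at a leaf, so all inputs lie in $V=GU$. We obtain a word $\alpha$ with $\varphi_\alpha(x)\in O$ and
\[
(N+H)L\le|\alpha|\le(N+H+1)L=:N_*.
\]
By Lemma \ref{tokens} there is an outcome for which at most $2H+\varepsilon N\le3\varepsilon N$ rounds are not supplied. Each of these costs at most $2L$. A supplied round costs at most $\varepsilon$ times its duration plus $R\le\varepsilon L$. Thus
\[
c(\alpha)\le6\varepsilon NL+\varepsilon|\alpha|+\varepsilon L(N+H)\le8\varepsilon|\alpha|,
\]
and $N_*$ does not depend on $x$.
\end{proof}

\section{Invariance pressure for ramified systems}\label{sec6}

We now derive a lower and an upper bound for the pressure and combine them. Throughout this section $D$ is a control set of (\ref{lin}) with nonvoid interior and $K\subset D$ is nonvoid and compact.

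The definitions are those of \cite[Section 5]{CCS}. A set $\mathcal{S}\subset U^{\mathbb{N}_0}$ is $(\tau,K,D)$-spanning if each $x\in K$ is kept in $D$ up to time $\tau$ by some $u\in\mathcal{S}$. It is made totally spanning by attaching to each $u\in\mathcal{S}$ a point $x_u\in K$ which $u$ keeps in $D$ up to time $\tau$. Write $(S_\tau f)(x,u)=\sum_{i<\tau}f(x_i,u_i)$ for the sum along the trajectory from $x$, and set
\[
a_\tau(f,K,D)=\inf\sum_{u\in\mathcal{S}}e^{(S_\tau f)(x_u,u)},\qquad
P_{tot}(f,K,D)=\limsup_{\tau\to\infty}\frac1\tau\log a_\tau(f,K,D),
\]
with the infimum over all totally spanning sets. If $f$ depends only on $u$, this total invariance pressure is the invariance pressure $P_{inv}(f,K,D)$. We treat two cases together.
\begin{enumerate}
\item[(I)] $A$ is arbitrary and $f\in C(U,\mathbb{R})$. Put $\beta(f)=\min_Uf$.
\item[(II)] $A$ is hyperbolic and $f\in C(\overline D\times U,\mathbb{R})$. Put $\beta(f)=\inf\frac1\tau(S_\tau f)(x,u)$, with the infimum over all $\tau\in\mathbb{N}$ and all $\tau$-periodic controls $u$ with their $\tau$-periodic trajectories.
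\end{enumerate}
In case (II) each periodic control has a unique trajectory of the same period. The next proof shows that it lies in $\overline D$.

\begin{lemma}\label{costlemma}
In both cases there are a cost $c$, a constant $\Gamma>0$, and numbers $\omega_\tau=o(\tau)$ such that
\[
\tau\beta(f)-\omega_\tau\le(S_\tau f)(x,u)\le\tau\beta(f)+\Gamma c(u_0\dots u_{\tau-1})
\]
whenever the trajectory lies in $D$ at the times $0,\dots,\tau$.
\end{lemma}

\begin{proof}
In case (I) take $\omega_\tau=0$, $\Gamma=1+\max f-\min f$, and $\Gamma c(\alpha)=\sum_i(f(\alpha_i)-\min f)$.

In case (II) let $\vartheta$ be the shift on $U^{\mathbb{Z}}$ and
\[
x(u)=\sum_{i\ge0}A^i(I-\pi)Bu_{-1-i}-\sum_{i\ge0}(A^+)^{-1-i}\pi Bu_i.
\]
This map is continuous, its image is $\overline D$ by Proposition \ref{product}, and $x(\vartheta u)=Ax(u)+Bu_0$. For periodic $u$ it gives the periodic trajectory. Every trajectory $x_0,\dots,x_\tau$ in $D$ has the form $x_i=x(\vartheta^iu)$ for a two-sided extension of $u_0\dots u_{\tau-1}$. Indeed, choose the inputs before time $0$ to represent $(I-\pi)x_0\in\Lambda^s$, and those from time $\tau$ on to represent $\pi x_\tau\in\Lambda$.

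Put $F_\tau(u)=(S_\tau f)(x(u),u)-\tau\beta(f)$, so that $F_\tau=\sum_{i<\tau}F_1\circ\vartheta^i$. Let $\omega_\tau$ be the largest oscillation of $F_\tau$ when $u_0,\dots,u_{\tau-1}$ are fixed. Uniform continuity of $F_1$ gives $\omega_\tau=o(\tau)$. Since $F_\tau\ge0$ at $\tau$-periodic sequences, the lower estimate follows. For the upper one put $\Gamma=1+\max|F_1|$ and
\[
\Gamma c(\alpha)=\max\{F_{|\alpha|}(u)\mid u_0\dots u_{|\alpha|-1}=\alpha\}.
\]
This function is subadditive and $0\le c(\alpha)\le|\alpha|$. If $u$ is the periodic extension of $\alpha$, then $\Gamma c(\alpha^k)\le kF_{|\alpha|}(u)+\omega_{k|\alpha|}$. By the definition of $\beta(f)$ we obtain $\inf c(\alpha)/|\alpha|=0$.
\end{proof}

The lower bound is the usual volume argument, cf.\ \cite{Kawan} and \cite[Section 6]{CCS}. Volumes are taken in $E^u$. If $E^u=0$, we use counting measure and put $\det A^+=\|A^+\|=1$.

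\begin{proposition}\label{lower}
If $K$ has positive Lebesgue measure, then in both cases
\[
\liminf_{\tau\to\infty}\frac1\tau\log a_\tau(f,K,D)\ge\log|\det A^+|+\beta(f).
\]
\end{proposition}

\begin{proof}
The projections of the points which one control keeps in $D$ up to time $\tau$ lie in a translate of $(A^+)^{-\tau}\Omega$. Hence a spanning set has at least $|\det A^+|^\tau\vol(\pi K)/\vol(\Omega)$ elements. Both volumes are positive and finite. By Lemma \ref{costlemma} each element has weight at least $e^{\tau\beta(f)-\omega_\tau}$.
\end{proof}

\begin{proposition}\label{upper}
If the unstable part is ramified, then in both cases
\[
\limsup_{\tau\to\infty}\frac1\tau\log a_\tau(f,K,D)\le\log|\det A^+|+\beta(f).
\]
\end{proposition}

\begin{proof}
Take an open ball $O\subset E^u$ whose closed $\delta$-neighborhood lies in $\Omega$ for some $\delta>0$. Apply Proposition \ref{cheap} to $C=\pi K\cup\overline O$, the cost from Lemma \ref{costlemma}, and $\varepsilon>0$. By concatenation, for all $\tau$ and $y\in\pi K$ there is a word $\alpha_y$ steering $y$ into $O$ with $\tau\le|\alpha_y|\le\tau+N_*$ and $c(\alpha_y)\le\varepsilon|\alpha_y|$.

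Let $\delta'=\delta\|A^+\|^{-N_*}$, and let $Y\subset\pi K$ be maximal such that $(A^+)^\tau Y$ is $\delta'$-separated. The balls of radius $\delta'/2$ around the points of $(A^+)^\tau Y$ are disjoint and lie in $(A^+)^\tau(\pi K+B_{\delta'}(0))$. Thus $\#Y\le C_1|\det A^+|^\tau$ with $C_1$ independent of $\tau$.

For $x\in K$ there is $y\in Y$ with $|(A^+)^\tau(\pi x-y)|\le\delta'$. Then $\pi\varphi_{\alpha_y}(x)\in\Omega$, and by Proposition \ref{structure} the word $\alpha_y$ keeps $x$ in $D$. So the words $\alpha_y$, $y\in Y$, extended arbitrarily, form a spanning set. Attach to $\alpha_y$ a point of $K\cap\pi^{-1}(y)$. Lemma \ref{costlemma}, applied at time $|\alpha_y|$, bounds the corresponding sum $S_\tau f$ by $\tau(\beta(f)+\Gamma\varepsilon)+C_2$, with $C_2$ independent of $\tau$ and $y$. Hence
\[
a_\tau(f,K,D)\le C_1e^{C_2}|\det A^+|^\tau e^{\tau(\beta(f)+\Gamma\varepsilon)}.
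\]
Let $\tau\to\infty$ and then $\varepsilon\to0$.
\end{proof}

We arrive at the main result.

\begin{theorem}\label{main}
Let $A$ and $B$ be arbitrary, let $U$ be compact, and suppose that (\ref{lin}) has a control set $D$ with nonvoid interior. Assume that the unstable part is ramified. This holds, in particular, if $\ell BU$ is uncountable or rich for each unstable left eigenvector $\ell$, or if $m=1$ and $U$ is ramified. Let $K\subset D$ be compact with positive Lebesgue measure.

(i) For every $f\in C(U,\mathbb{R})$,
\[
P_{inv}(f,K,D)=\log|\det A^+|+\min_{u\in U}f(u).
\]

(ii) If $A$ is hyperbolic, then for every $f\in C(\overline D\times U,\mathbb{R})$,
\[
P_{tot}(f,K,D)=\log|\det A^+|+\inf_{(\tau,x,u)}\frac1\tau\sum_{i=0}^{\tau-1}f(x_i,u_i),
\]
where the infimum is over all $\tau$-periodic controls with their $\tau$-periodic trajectories, $\tau\in\mathbb{N}$.

In both cases the upper limit defining the pressure is a limit.
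\end{theorem}

\begin{proof}
Combine Propositions \ref{lower} and \ref{upper}. The sufficient conditions for ramification are those of Proposition \ref{criteria}.
\end{proof}

For rich inputs, Theorem \ref{existence} removes the assumption that $D$ exists.

\begin{corollary}\label{cor}
Let $A$ be invertible and hyperbolic, and let $\ell BU$ be rich for every left eigenvector $\ell$. Then there is exactly one control set $D$ with nonvoid interior, it is bounded, and both formulas of Theorem \ref{main} hold for every compact $K\subset D$ of positive measure.
\end{corollary}

\begin{remark}
If $(A,B)$ is controllable, then $\ell B\ne0$ for all left eigenvectors. Thus $\ell BU$ is rich whenever $U$ has an interior point, and Corollary \ref{cor} contains the main theorem of \cite{CCS}. For $m=1$ it applies to every controllable pair with invertible hyperbolic $A$ and every rich $U$, such as the middle-third Cantor set or $\{0,1,\frac12,\frac13,\dots\}$.
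\end{remark}

\section{Sharpness for scalar inputs}\label{sec7}

Finally we show that, up to a bi-Lipschitz change of the input, every scalar control range with at least two points which is not ramified gives a counterexample. The model sets are the countable compact sets
\[
\Delta_k=\Big\{\sum_{j=1}^k\epsilon_j2^{-n_j}\ \Big|\ \epsilon_j\in\{0,1,-1\},\ n_j\in\mathbb{N}_0\Big\}.
\]

\begin{proposition}\label{counter}
Let $U\subset\mathbb{R}$ be compact with at least two points. The system $x_{i+1}=\sqrt2\,x_i+u_i$ has a control set $D$ with nonvoid interior. If $U\subset\Delta_k$ for some $k$, there is $f\in C(U,\mathbb{R})$ with
\[
P_{inv}(f,K,D)>\log\sqrt2+\min_Uf
\]
for every compact $K\subset D$ of positive measure.
\end{proposition}

\begin{proof}
For the first assertion we may assume $0,1\in U$ after an affine change of the state. We separate even and odd times, a familiar device for non-integer bases, cf.\ \cite{HS}. In $2n$ steps one reaches from $x$ all points $2^nx+p\sqrt2+q$ with integers $0\le p,q<2^n$. Let $x\in(-1,0)$, $y\in\mathbb{R}$ and $\varepsilon>0$. Since $\sqrt2$ is irrational, there are $p\ge0$, bounded independently of $n$, and $q\in\mathbb{Z}$ with $|2^nx+p\sqrt2+q-y|<\varepsilon$. Then $q=-2^nx+O(1)$ is admissible for large $n$. So $(-1,0)\subset\Omega$, and Proposition \ref{product} gives the bounded control set $D=\Omega$.

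Now let $U\subset\Delta_k$ and $a=\sqrt2$. Being countable and compact, $U$ has an isolated point $u^0$. Put $f(u^0)=0$ and $f=1$ elsewhere. A control $u$ can keep in $D$ up to time $\tau$ only points within $O(a^{-\tau})$ of $-\sum_{i<\tau}a^{-1-i}u_i$.

Suppose that $\sum_{i<\tau}f(u_i)\le\gamma\tau$. Then $\sum_{i<\tau}a^{-1-i}(u_i-u^0)$ is a sum of at most $h=\lfloor2k\gamma\tau\rfloor$ terms $\pm a^{-n}$ with $n\ge1$. Omitting the terms with $n>\tau$ changes it by at most $ha^{-\tau}$ and leaves at most $\binom{2\tau+h}{h}$ possible values. For a small fixed $\gamma>0$ and large $\tau$ this number is at most $a^{\tau/2}$. All these controls together therefore serve a set of measure $O(\tau a^{-\tau/2})$.

To serve the rest of $K$, a spanning set needs at least a constant times $a^\tau$ other controls. Each has weight at least $e^{\gamma\tau}$, so $P_{inv}(f,K,D)\ge\log a+\gamma$.
\end{proof}

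The next proof uses two standard tools for binary trees, the Horton--Strahler rank and a decomposition into heavy and light edges.

\begin{lemma}\label{embed}
A compact set $U\subset\mathbb{R}$ which is not ramified has a bi-Lipschitz embedding into some $\Delta_k$.
\end{lemma}

\begin{proof}
We may assume $\diam U\le1$. Fix $J$ and $\theta$ for which $U$ contains no tree satisfying (\ref{ram1}). The interval $[0,1]$ contains such a tree, and (\ref{ram1}) survives small perturbations. Hence there is $\gamma\in(0,1)$ such that every compact $V\subset U$ with more than one point has a gap of length at least $\gamma\diam V$.

Cut $U$ at such a gap, and continue with each piece which is not a single point. This gives a binary tree of compact sets, which we call clusters. The two children of a cluster $V$ have distance at least $\gamma\diam V$ and diameters at most $(1-\gamma)\diam V$.

Let the rank of $V$ be the largest depth of a subtree, in the sense of the proof of Lemma \ref{tree}, whose nodes are clusters in $V$ and whose leaves are points. Single points have rank $0$. If $(1-\gamma)^q<\theta\gamma$, then $U$ has rank less than $h:=Jq$. Otherwise keeping every $q$th level would give a tree of depth $J$ with (\ref{ram1}). A child never has larger rank than its parent, and at least one of the two children has smaller rank. Call one such child light and the other heavy. Every descending chain has at most $h$ light steps.

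Let $z(V)\in V$ be the point determined by following heavy children from $V$. Along the chain of clusters containing $u\in U$, the point $z(V)$ changes only at light steps and eventually equals $u$. Thus
\[
u-z(U)=\sum\big(z(V')-z(V)\big),
\]
summed over the light steps $V\supset V'$ of this chain. Truncate each difference to its $p$ leading binary digits, and let $\psi(u)\in\Delta_{hp}$ be the resulting sum. Each truncation has relative error at most $2^{1-p}$.

Let $V$ be the last cluster containing two distinct points $u$ and $u'$. The steps before $V$ are common to both chains. The remaining at most $2h$ differences have absolute value at most $\diam V\le|u-u'|/\gamma$. Hence
\[
|\psi(u)-\psi(u')-(u-u')|\le2^{2-p}h\gamma^{-1}|u-u'|,
\]
and $\psi$ is bi-Lipschitz for large $p$.
\end{proof}

\begin{theorem}\label{sharp}
For a compact set $U\subset\mathbb{R}$ with at least two points the following are equivalent.

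(i) $U$ is ramified.

(ii) For every single-input system (\ref{lin}) whose control range is a bi-Lipschitz image $U'\subset\mathbb{R}$ of $U$ and which has a control set $D$ with nonvoid interior, formula (\ref{formula}) holds, with $U'$ in place of $U$, for all $f\in C(U',\mathbb{R})$ and all compact $K\subset D$ with nonvoid interior.
\end{theorem}

\begin{proof}
If $U$ is ramified, then so is $U'$, and Theorem \ref{main} gives (ii). If $U$ is not ramified, Lemma \ref{embed} and Proposition \ref{counter} provide a system violating (ii).
\end{proof}

\begin{remark}
The set $\Delta_k$ is infinite and contains $\binom nk$ points which are $2^{-n}$-separated. Hence in Theorem \ref{main} one can neither replace ``uncountable'' by ``infinite'' nor richness by growth like a fixed power of $\log(1/\delta)$. Two questions are not settled here. We do not know whether Theorem \ref{existence} remains true if the sets $\ell BU$ are only assumed to be uncountable. Nor do we determine the pressure of an individual system whose unstable part is not ramified.
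\end{remark}

\begin{thebibliography}{99}

\bibitem{Baker} S. Baker, Digit frequencies and self-affine sets with non-empty interior, arXiv:1701.06773.

\bibitem{CP} Y. Chitour and B. Piccoli, Controllability for discrete systems with a finite control set, Math. Control Signals Systems 14 (2001), 173--193.

\bibitem{CCS} F. Colonius, J.A.N. Cossich, and A.J. Santana, Controllability properties and invariance pressure for linear discrete-time systems, arXiv:1909.04382.

\bibitem{CCS2} F. Colonius, J.A.N. Cossich, and A.J. Santana, Bounds for invariance pressure, J. Differential Equations 268 (2020), 7877--7896.

\bibitem{CCS1} F. Colonius, A.J. Santana, and J.A.N. Cossich, Invariance pressure for control systems, J. Dyn. Diff. Equations 31 (2019), 1--23.

\bibitem{FF} D.-J. Feng and Z. Feng, Typical self-affine sets with non-empty interior, arXiv:2209.09126.

\bibitem{FW} D.-J. Feng and Y.-F. Wu, On arithmetic sums of fractal sets in $\mathbb{R}^d$, arXiv:2006.12058.

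\bibitem{HS} K.G. Hare and N. Sidorov, Two-dimensional self-affine sets with interior points, and the set of uniqueness, Nonlinearity 29 (2016), 1--26.

\bibitem{Kawan} C. Kawan, Invariance Entropy for Deterministic Control Systems. An Introduction, Lecture Notes in Math. 2089, Springer, 2013.

\bibitem{NEMM} G. Nair, R.J. Evans, I. Mareels, and W. Moran, Topological feedback entropy and nonlinear stabilization, IEEE Trans. Automat. Control 49 (2004), 1585--1597.

\bibitem{PST} J. Pach, J. Solymosi, and G. Tardos, Remarks on a Ramsey theory for trees, Combinatorica 32 (2012), 473--482.

\bibitem{Sz} E. Szemer\'edi, On sets of integers containing no four elements in arithmetic progression, Acta Math. Acad. Sci. Hungar. 20 (1969), 89--104.

\end{thebibliography}
\end{document}
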